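# A Short Proof of the Reduction from Co-Training to Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Diakonikolas, Ma, Ren and Tzamos (2024) proved that, under weak dependence, any class with an efficient online learner of mistake bound $M$ can be co-trained efficiently from a stream with $\tilde O(M/\alpha)$ label queries. Here $\alpha$ is the probability of the rarer label. Their proof uses a lemma of Blum and Mansour to classify the pairs of hypotheses that rarely disagree, and then separates the cases by statistical tests.

We prove the same theorem with no classification and no estimation. Our algorithm collects $k$ labeled examples of each class and then looks for one disagreement between the views. For a suitable $p\in[0,1]$, an inaccurate pair survives the first check with probability at most $p^k$ and the second with probability at most $e^{-kp}$. The product is at most $e^{-k}$ whatever $p$ is. The proof is self-contained and gives explicit constants.

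## 1. Introduction

Labels are often the most expensive part of a data set, and a passive learner generally needs $\Omega(1/\epsilon)$ of them to reach error $\epsilon$. Co-training (Blum & Mitchell, 1998) lowers this cost when each example has two views, either of which determines the label. One trains a hypothesis on each view. Whenever the two disagree on an example, one of them is wrong, and noticing this costs no label.

Diakonikolas et al. (2024), henceforth DMRT, turned this observation into a general and efficient reduction. Their main theorem (Theorem 3.2 of that paper) assumes that the views are weakly dependent. It converts mistake-bounded online learners into a co-training algorithm whose label complexity does not depend on $\epsilon$.

The difficulty is that two hypotheses can agree and still be wrong. Both may be constant, or both may be the negation of the target. DMRT invoke a structural lemma saying that these are approximately the only possibilities, and then handle each in turn. This raises the following question:

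*Can the reduction be proved without describing the pairs of hypotheses that agree?*

We show that it can, in the same model (Freund et al., 1997).

**Definition 1.1.** (Stream-Based Active Learning) Examples drawn independently from an unknown distribution $D$ arrive one at a time. When an example $x$ arrives, the learner may query its label $h^*(x)\in\{\pm1\}$, where $h^*$ is the unknown target. It cannot query $x$ later. Given $\epsilon,\delta\in(0,1)$, the learner must return a hypothesis of error less than $\epsilon$ with probability at least $1-\delta$.

### 1.1. Our Contributions

**A Proof without Cases** Theorem 3.2 below is the main theorem of DMRT, with the same assumptions and with explicit bounds. Their proof, the only earlier one we know of, has the following parts in addition to a count of the updates:

1. Lemma 13 of Blum & Mansour (2017), restated as their Lemma 2.3. It says that a pair with disagreement rate below $\eta$ is within $4\eta/\lambda$ of one of $h^*$, $-h^*$, $+1$ and $-1$, where $\lambda$ is the weak dependence parameter.
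2. A Hoeffding estimate of the disagreement rate.
3. A second Hoeffding estimate, of how often each label is predicted, to recognize nearly constant pairs.
4. A separate query mode for nearly constant pairs, with a bound on its waiting time.
5. A further labeled test to distinguish $h^*$ from $-h^*$.

Parts 3 and 4 are carried out for $\epsilon\le\alpha/2$.

We simplify the algorithm so that every pair undergoes the same two checks. The count of updates and one waiting-time bound remain. Everything else is replaced by inequalities (2) and (3) below. The first applies the definition of weak dependence to a single rectangle, and the second uses only $1+z\le e^z$. No relation between $\epsilon$ and $\alpha$ is needed. Like the algorithm of DMRT, ours is not told $\alpha$.

**No Logarithmic Overhead in Labels** The same calculation works with just one example of each class per phase. The expected number of queries is then at most $(2M+1)(1/\alpha+2)$, which depends on none of $\epsilon$, $\delta$ and $\lambda$ (Theorem 4.1). The price is a number of unlabeled examples linear in $1/\delta$.

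DMRT also prove separate results for classes with no finite mistake bound. We do not treat those here.

### 1.2. Related Work

**Disagreement and Error in Co-Training** Blum & Mitchell (1998) analyzed views that are independent given the label. For such views, Dasgupta et al. (2001) bounded error in terms of disagreement, provided the hypotheses satisfy a nondegeneracy condition. Abney (2002) relaxed the independence assumption. Blum & Mansour (2017) gave an efficient algorithm under weak dependence for homogeneous halfspaces with a margin and centered data. Lower bounding the disagreement by a product of one-view probabilities, as we do in (2), is the basic step in this line of work.

**Active Learning with Two Views** Querying examples on which the views disagree is the co-testing strategy of Muslea et al. (2000; 2006). Passing those examples to mistake-bounded learners is the idea of DMRT, and we keep it.

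The closest precedent for our argument is in their analysis of unions of intervals (Claims B.1, B.4 and B.6 of that paper). There an initial labeled sample, through the VC inequality, makes the hypotheses reasonably accurate on each class. Weak dependence is then applied to the event that one view is wrong and the other right. We use the same event, but we never establish any accuracy on a class. That quantity is left as an unknown $p$, and it cancels.

**From Online to PAC Learning** Our outer loop freezes the hypotheses, searches for a counterexample, and stops if it finds none. This is the classical simulation of equivalence queries by random examples (Angluin, 1988). Updating a learner only on its mistakes is also standard (Littlestone, 1988). Our contribution is the two-part search for a counterexample and its analysis.

## 2. Notations and Preliminaries

We use the setting of DMRT. A learning problem $(X,H)$ consists of an example space $X$ and a class $H$ of functions $X\to\{\pm1\}$ that contains the target $h^*$.

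**Definition 2.1.** (Co-Training Assumption) Examples have the form $x=(x_1,x_2)\in X_1\times X_2$. There are classes $H_i$ over $X_i$ such that every target $h^*\in H$ satisfies $h^*(x)=h_1^*(x_1)=h_2^*(x_2)$ on all examples, for some $h_1^*\in H_1$ and $h_2^*\in H_2$.

For $y\in\{\pm1\}$, put $\alpha_y=\Pr_{x\sim D}(h^*(x)=y)$, and put $\alpha=\min\{\alpha_{+1},\alpha_{-1}\}$. Write $D^y$ for $D$ conditioned on the label $y$, and $D_i^y$ for the marginal of $D^y$ on $X_i$.

**Definition 2.2.** (Weak Dependence Assumption) The distribution $D$ satisfies $\lambda$-weak dependence if $D^y\ge\lambda\,(D_1^y\times D_2^y)$ as measures, for both labels $y$. In particular, for all measurable $S_1\subseteq X_1$ and $S_2\subseteq X_2$,

$$D^y(S_1\times S_2)\ \ge\ \lambda\,D_1^y(S_1)\,D_2^y(S_2).\tag{1}$$

We assume $\alpha>0$ and $\lambda>0$, since otherwise the bounds in question are infinite.

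A pair of hypotheses $h_i:X_i\to\{\pm1\}$ is charged whenever either member is wrong:

$$\mathrm{err}(h_1,h_2)=\Pr_{x\sim D}\big(h_1(x_1)\ne h^*(x)\ \text{ or }\ h_2(x_2)\ne h^*(x)\big).$$

This quantity also bounds the error of each member used alone.

## 3. Co-Training via Online Classification

We first specify the online learners, and then state and prove the reduction.

**Definition 3.1.** (Mistake Bound Model) An online learner holds a current hypothesis. In each round it uses this hypothesis to predict the label of an example, receives the true label, and updates. It has mistake bound $M$ for a class if it errs at most $M$ times on every sequence labeled by a member of the class. It runs in time $T$ if each round takes time at most $T$.

We take $M\ge1$ throughout.

**Theorem 3.2.** (DMRT, with explicit bounds) *Suppose that $(X,H)$ satisfies the co-training assumption and that $D$ satisfies $\lambda$-weak dependence. For $i=1,2$, let $\mathcal A_i$ be an online learner for $H_i$ with mistake bound $M$ and running time $T$. Given $\epsilon,\delta\in(0,1)$, set*

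$$R=2M+1,\qquad k=\Big\lceil\ln\frac{2R}{\delta}\Big\rceil,\qquad n=\Big\lceil\frac{4k}{\lambda\epsilon}\Big\rceil,\qquad \ell=\Big\lceil\frac{4k}{\alpha}\Big\rceil.$$

*With probability at least $1-\delta$, Algorithm 1 with parameters $k$ and $n$ returns a pair of error less than $\epsilon$, and uses at most*

- *$R(\ell+1)=O\big(\frac M\alpha\log\frac{2M}\delta\big)$ label queries,*
- *$m=R(\ell+n)=O\big(M\big(\frac1\alpha+\frac1{\lambda\epsilon}\big)\log\frac{2M}\delta\big)$ examples from the stream,*
- *$O(Tm)$ time.*

*If $\alpha$ is known, the three resource bounds can be made to hold in every run.*

---

**Algorithm 1** TWO-CHECKS$(\mathcal A_1,\mathcal A_2,k,n)$

Repeat the following *phase*, in which $h_1,h_2$ denote the current hypotheses of $\mathcal A_1,\mathcal A_2$.

1. Query every arriving example until each label has appeared at least $k$ times in this phase.
2. Read $n$ more examples. Query the first one with $h_1(x_1)\ne h_2(x_2)$, if there is one.
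3. If some $h_i$ is wrong on some example $x$ queried in this phase, choose one such $(i,x)$ and run one round of $\mathcal A_i$ on $(x_i,h^*(x))$. Otherwise return $(h_1,h_2)$.

---

The idea is that the two checks cover each other. Suppose that $h_1$ makes a noticeable number of errors on the class $y$. The more often $h_2$ is wrong on that class, the more likely Step 1 is to catch $h_2$. The more often $h_2$ is right on that class, the more often it contradicts $h_1$, and the more likely Step 2 is to find a mistake.

*Proof of Theorem 3.2.* Every example given to $\mathcal A_i$ is labeled by $h_i^*$ and is a mistake of $\mathcal A_i$. Each learner therefore receives at most $M$ examples, and there are at most $R$ phases.

Fix a phase and condition on everything before it. Then $h_1,h_2$ are fixed, and the rest of the stream is i.i.d. from $D$. We bound the probabilities of two bad events.

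**The phase returns a pair of error at least $\epsilon$.** Suppose that $\mathrm{err}(h_1,h_2)\ge\epsilon$. Then one of the four events $\{h^*(x)=y,\ h_i(x_i)\ne y\}$, with $i\in\{1,2\}$ and $y\in\{\pm1\}$, has probability at least $\epsilon/4$. Fix such an event, and by symmetry take $i=1$. Let $p=D_2^y(h_2=y)$. Applying (1) to the rectangle $\{h_1\ne y\}\times\{h_2=y\}$ gives

$$\Pr_{x\sim D}\big(h_1(x_1)\ne h_2(x_2)\big)\ \ge\ \alpha_y\cdot\lambda\,D_1^y(h_1\ne y)\,p\ \ge\ \frac{\lambda\epsilon p}{4}.\tag{2}$$

For the pair to be returned, $h_2$ must be right on the first $k$ examples of label $y$ in Step 1. These are independent draws from $D^y$, so this has probability $p^k$. Also, Step 2 must find no disagreement, because a queried disagreement always reveals a mistake. Given the outcome of Step 1, the examples in Step 2 are independent draws from $D$. Hence

$$\Pr(\text{the pair is returned})\ \le\ p^k\Big(1-\frac{\lambda\epsilon p}{4}\Big)^{n}\ \le\ e^{-k(1-p)}\,e^{-kp}\ =\ e^{-k},\tag{3}$$

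where we used $1+z\le e^z$ on both factors, and $n\ge 4k/(\lambda\epsilon)$.

**Step 1 reads more than $\ell$ examples.** Let $N_y$ be the number of examples with label $y$ among the first $\ell$ examples of the remaining stream. The event requires $N_y\le k-1$ for some $y$. By Markov's inequality applied to $2^{-N_y}$,

$$\Pr(N_y\le k-1)\ \le\ 2^{k-1}\,\mathbf E\big[2^{-N_y}\big]\ =\ 2^{k-1}\Big(1-\frac{\alpha_y}{2}\Big)^{\ell}\ \le\ 2^{k-1}e^{-2k}\ \le\ \frac{e^{-k}}2.$$

Summing over the two labels, this event also has probability at most $e^{-k}$.

By a union bound over the phases, no bad event occurs with probability at least $1-2Re^{-k}\ge1-\delta$. In that case the returned pair has error less than $\epsilon$, and each phase uses at most $\ell+1$ queries and $\ell+n$ examples. Each example costs two predictions and each phase at most one update, so the time is $O(Tm)$.

Finally, if $\alpha$ is known, stop and return the current pair whenever Step 1 is unfinished after $\ell$ examples. This enforces the resource bounds, and it changes only runs that were already counted as failures. □

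The applications that DMRT derive from the statement of their theorem follow as before. We record the one for halfspaces (their Corollary 3.3), now with explicit dependence on all parameters.

**Corollary 3.3.** *Suppose that each view is a unit vector in $\mathbb R^d$ and that $D$ satisfies $\lambda$-weak dependence. Suppose also that there are unit vectors $w_1^*,w_2^*$ with $h^*(x)\langle w_i^*,x_i\rangle\ge\gamma>0$ almost surely, for $i=1,2$. Put $L=\log\frac{2}{\gamma\delta}$. With probability at least $1-\delta$, one can reach error less than $\epsilon$ using $O\big(\frac{L}{\gamma^2\alpha}\big)$ queries, $m=O\big(\frac{L}{\gamma^2}\big(\frac1\alpha+\frac1{\lambda\epsilon}\big)\big)$ examples, and $O(dm)$ time.*

*Proof.* On any sequence of unit vectors separated with margin $\gamma$ by a homogeneous halfspace, the perceptron makes at most $1/\gamma^2$ mistakes (Novikoff, 1962). Each round takes $O(d)$ time. Almost surely, Algorithm 1 presents only such sequences, so Theorem 3.2 applies with $M=\lceil1/\gamma^2\rceil$ and $T=O(d)$. □

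The parameter $\alpha$ plays no part in the accuracy guarantee (3). It enters only through the time spent waiting for the rarer label. DMRT ask whether efficient algorithms can avoid the dependence on $\alpha$, and we do not settle that question.

## 4. Co-Training without Logarithmic Overhead

The first inequality in (3) holds for all positive integers $k$ and $n$. We can therefore obtain the confidence from unlabeled examples instead of labels.

**Theorem 4.1.** *Under the assumptions of Theorem 3.2, let $R=2M+1$ and run Algorithm 1 with $k=1$ and $n=\lceil 2R/(\lambda\epsilon\delta)\rceil$. With probability at least $1-\delta$, it returns a pair of error less than $\epsilon$. In expectation it makes at most $R(1/\alpha+2)$ queries and reads at most $R(1/\alpha+1+n)$ examples.*

*Proof.* There are again at most $R$ phases. Put $c=\lambda\epsilon n/4$, so that $c\ge R/(2\delta)$. By the first inequality in (3), together with $ze^{-z}\le1/e$, a given phase returns a pair of error at least $\epsilon$ with probability at most

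$$pe^{-cp}\ \le\ \frac1{ec}\ <\ \frac\delta R.$$

A union bound over the phases gives the accuracy claim.

After its first example, Step 1 waits only for the opposite label, which takes at most $1/\alpha$ further examples in expectation. Step 2 adds $n$ examples and at most one query. Summing over the phases gives both expectations. □

## References

Abney, S. Bootstrapping. In *Proceedings of the 40th Annual Meeting of the Association for Computational Linguistics*, pp. 360–367, 2002.

Angluin, D. Queries and concept learning. *Machine Learning*, 2:319–342, 1988.

Blum, A. and Mansour, Y. Efficient co-training of linear separators under weak dependence. In *Conference on Learning Theory*, PMLR 65, pp. 302–318, 2017.

Blum, A. and Mitchell, T. Combining labeled and unlabeled data with co-training. In *Conference on Computational Learning Theory*, pp. 92–100, 1998.

Dasgupta, S., Littman, M., and McAllester, D. PAC generalization bounds for co-training. In *Advances in Neural Information Processing Systems 14*, pp. 375–382, 2001.

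Diakonikolas, I., Ma, M., Ren, L., and Tzamos, C. Fast co-training under weak dependence via stream-based active learning. In *International Conference on Machine Learning*, PMLR 235, pp. 10841–10864, 2024.

Freund, Y., Seung, H. S., Shamir, E., and Tishby, N. Selective sampling using the query by committee algorithm. *Machine Learning*, 28:133–168, 1997.

Littlestone, N. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2:285–318, 1988.

Muslea, I., Minton, S., and Knoblock, C. A. Selective sampling with redundant views. In *AAAI/IAAI*, pp. 621–626, 2000.

Muslea, I., Minton, S., and Knoblock, C. A. Active learning with multiple views. *Journal of Artificial Intelligence Research*, 27:203–233, 2006.

Novikoff, A. B. J. On convergence proofs on perceptrons. In *Proceedings of the Symposium on the Mathematical Theory of Automata*, volume 12, pp. 615–622, 1962.
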